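# Two, Three, or All: Minimax Off-Policy Evaluation for Action-Dependent Non-Stationary Environments

Claude

*Autonomous unpublished manuscript*

## Abstract

When actions change the environment, evaluating a policy over $L$ episodes by importance sampling multiplies $L$ importance ratios. Chandak et al. (2022) avoid this product by modeling the policy's performance as an auto-regression. We determine how much such a model can save. We consider $n$ episodes from one run, with bounded returns and importance ratios of second moment at most $C\ge2$. The target is the per-episode value of an $L$-episode deployment, averaged over deployment times; the value at the last time alone cannot be estimated uniformly. For affine dynamics with a fixed number $p$ of lags, and $L$ above a constant, the minimax mean-squared error is of order $\min\{1,C^3L^{4p}/n\}$. Three ratios are therefore necessary and sufficient for every $p$, without any mixing or instrument-strength condition. Without an intercept, the rate is $\min\{1,C^3L^{4p-2}/n\}$ for $p\ge2$ and $\min\{1,C^2L^2/n\}$ for $p=1$. In contrast, fix any continuous, non-affine one-lag map with values strictly inside the range of returns. Knowing this map exactly improves on making no structural assumption by at most a constant factor, which depends only on the map.

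## 1 Introduction

Many systems are altered by the decisions made in them. Machines wear out under heavy use, and users adapt to what they are shown. A policy's value then depends on the changes that it would itself cause, and these must be inferred from one history produced by other policies.

Chandak et al. (2022) address this problem through *higher-order stationarity*, under which a policy's recent performances determine the law of its next performance. Their method, OPEN, builds regression targets from two importance ratios, fits an auto-regression with instrumental variables, and iterates the fitted map. Their theory concerns consistency for a linear map with one lag and no intercept, under an instrument-relevance assumption. They leave the theory for several lags open, and suggest non-linear maps as an extension. This leads to our question:

<p align="center"><em>How accurately, and how far ahead, can any method forecast from such a model?</em></p>

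**Contributions:** We give matching upper and lower bounds for the per-episode value averaged over deployment times. In the table, $C\ge2$ bounds the second moment of one episode's importance ratio, rates are capped at one, and $L$ exceeds a constant. Constants depend only on $p$ or on the map $f$.

| Performance dynamics under the evaluated policy | Minimax mean-squared error |
|---|---|
| Linear, one lag | $C^2L^2/n$ |
| Linear, $p\ge2$ lags | $C^3L^{4p-2}/n$ |
| Affine, $p\ge1$ lags | $C^3L^{4p}/n$ |
| Known, continuous, non-affine $f:[-1,1]\to(-1,1)$ | $C^L/(L^2n)$ for $n\ge C^L$ |
| No assumption | $C^L/(L^2n)$ for $n\ge C^L$ |

All the lower bounds use finite environments that satisfy the three assumptions of Chandak et al., with $p$ lags. For fixed $C$, the error can vanish in the affine model exactly when $L=o(n^{1/(4p)})$. In the non-affine model it can vanish exactly when $L\le(1+o(1))\log_Cn$.

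The affine results rest on two ideas. **(a)** A centered importance ratio is itself an instrument. It may be too weak to identify the coefficients. However, its lags control the *product* of the coefficient error and the effect of switching policies, and this product is what the forecast needs. **(b)** For the lower bound, the evaluated policy moves performance slowly while the other action pulls it back quickly. The data then show only the very beginning of the deployment trajectory.

## 2 Related Work

Forecasting a policy's performance under passive non-stationarity was studied by Thomas et al. (2017) and Chandak et al. (2020). We use the action-dependent formulation and the two-ratio identity of Chandak et al. (2022). Time-averaged causal targets for a single series appear in Bojinov and Shephard (2019). Thams et al. (2022) study identification with lagged instruments in stationary time series.

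The closest finite-sample result is by Dann et al. (2021). For resettable MDPs of rank $r$, with $A$ actions and horizon $H$, they estimate the first $3r$ expected rewards by importance sampling and extrapolate with a fitted recurrence. Their sample complexity is $\tilde O(H^{4r}A^{3r}/\epsilon^2)$, and they prove an $H^{\Omega(r)}$ lower bound for policy search. Our extrapolation step follows their idea. Their scheme would cost $C^{\Theta(p)}$ in our model. We reduce this to $C^3$, work without resets, and match the exponents of both $C$ and $L$ from below.

Hu and Wager (2023) obtain minimax rates for mixing POMDPs. Jajoo (2026) and Luo et al. (2026) give exponential lower bounds under history-dependent logging. Our non-affine construction uses a counter that resets after an off-policy action, a familiar device that is also used by Hu and Wager. What we add is that the counter can be hidden behind *every* non-affine map in our class, at the cost of only a constant factor.

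## 3 Non-Stationary Decision Processes

**Notation:** In episode $i$, a known behavior policy $\beta_i$ interacts with a POMDP $M_i$. This produces a trajectory $H_i$ with return $G_i\in[-1,1]$. The next POMDP is drawn from an unknown kernel given $(M_i,H_i)$. The policy $\beta_i$ may depend on earlier trajectories. Let
$$\mathcal H_i=\sigma(H_1,\dots,H_{i-1}),\qquad \mathcal F_i=\sigma(\mathcal H_i,M_1,\dots,M_i).$$
For the evaluation policy $\pi$, let $J_i=\mathbb E_\pi[G_i\mid M_i]$. Let $\rho_i$ be the importance ratio of $H_i$, and let $\widehat J_i=\rho_iG_i$. Expectations without a subscript refer to the behavior process.

**Assumption 1.** Every action possible under $\pi$ is possible under $\beta_i$, and $\mathbb E[\rho_i^2\mid\mathcal F_i]\le C$, where $C\ge2$.

This assumption is in force throughout. A change of measure gives
$$\mathbb E[\rho_i\mid\mathcal F_i]=1,\qquad \mathbb E[\widehat J_i\mid\mathcal F_i]=J_i,\qquad \mathbb E[\rho_i\widehat J_{i+1}\mid\mathcal F_i]=\mathbb E_\pi[J_{i+1}\mid\mathcal F_i].\tag{1}$$
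The last identity is the double counterfactual of Chandak et al.

**Problem Statement:** The per-episode value of deploying $\pi$ from episode $t$ is
$$V_t=\frac1L\sum_{k=0}^{L-1}\mathbb E_\pi[J_{t+k}\mid\mathcal H_t].$$
From $H_1,\dots,H_n$ we estimate
$$\bar V_w=\frac1n\sum_{t=1}^nw_tV_t,$$
where the weights $w_t\in[-1,1]$ are chosen by the user and are $\mathcal H_t$-measurable. Write $\bar V$ when $w\equiv1$. For a class $\mathsf P$ of environments and behavior policies, the minimax root-mean-squared error is
$$\mathcal R(\mathsf P)=\inf_{\widehat V}\ \sup_{\mathsf P}\ \|\widehat V-\bar V\|_2 .$$

## 4 Understanding the Structural Assumptions

We consider environments in which, after every possible history,
$$\mathbb E_\pi[J_{i+1}\mid\mathcal F_i]=f(J_i,\dots,J_{i-p+1}).\tag{2}$$
The initial lags $J_i$, $i\le0$, are fixed numbers in $[-1,1]$. Nothing is assumed about the changes caused by other policies. We use four classes.

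- $\mathsf{Aff}_p$: here $f(x)=b+\sum_{l=1}^p\theta_lx_l$ is unknown, and $q_\theta(z)=1-\sum_l\theta_lz^l$ has no zero in $|z|<1$. The root condition loses no generality (Appendix A.1).
- $\mathsf{Lin}_p$: the subclass with $b=0$.
- $\mathsf{Known}(f)$: here $p=1$ and $f$ is given to the estimator.
- $\mathsf{All}$: condition (2) is not imposed.

Our lower bounds hold in much smaller classes. Call an instance *regular* if it has finitely many POMDPs, one-step episodes, two actions and a fixed behavior policy, and satisfies the three assumptions of Chandak et al.:

- **(S1)** For any two policies $\pi',\pi''$, the law of the next performance of $\pi''$, given $M_i$ and that $\pi'$ is executed, is a time-invariant function of the last $p$ performances of $\pi''$.
- **(S2)** The action ratios are bounded.
- **(S3)** $\operatorname{Cov}(\widehat J_i,\widehat J_{i+1})\ne0$ for every $i$.

The target of Chandak et al. is $LV_{n+1}$. We average over time because the last logged action can have an effect that no earlier action had.

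**Proposition 1.** *For all $n$ and $L$, every estimator has $\|\widehat V-V_{n+1}\|_2\ge1/6$ on some instance in $\mathsf{Lin}_1$.*

See Appendix B.1 for the proof. Appendix A.2 explains how the average relates to $V_{n+1}$.

## 5 Minimax Policy Evaluation

Define the exponents
$$(\kappa,d)=\begin{cases}(2,\,1)&\text{for }\mathsf{Lin}_1,\\(3,\,2p-1)&\text{for }\mathsf{Lin}_p,\ p\ge2,\\(3,\,2p)&\text{for }\mathsf{Aff}_p.\end{cases}$$
The symbols $\lesssim$, $\gtrsim$ and $O(\cdot)$ hide constants that depend only on $p$, or only on $f$ in the case of $\mathsf{Known}(f)$.

### 5.1 Triple Counterfactual Reasoning

Let $K=\lceil\log_2n\rceil+p$ and $N=n-K-2p-1$. If $N<n/2$, output zero. Otherwise write
$$\langle Z_t\rangle=\frac1N\sum_{t=1}^Nw_tZ_t,\qquad Y_i=\rho_i\widehat J_{i+1}.$$
We use two families of residuals. The second takes the centered ratio $\rho_{t+j}-1$ as an instrument:
$$Q_k(b,\theta)=\Big\langle Y_{t+k-1}-b-\sum_{l=1}^p\theta_l\widehat J_{t+k-l}\Big\rangle,$$
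$$Q^j_k(\theta)=\Big\langle(\rho_{t+j}-1)\Big(Y_{t+j+k}-\sum_{l=1}^{\min(p,k)}\theta_l\widehat J_{t+j+k+1-l}\Big)\Big\rangle .$$
No term contains more than three ratios. Let $(\hat b,\hat\theta)$ minimize
$$Q(b,\theta)=\sum_{k=p}^{2p}|Q_k(b,\theta)|+\sum_{j=0}^{2p-2}\sum_{k=1}^K2^{-k}|Q^j_k(\theta)|$$
over the parameters of the class with $|b|\le2^p$. This set is compact. It contains the true parameters, since the root condition gives $\|\theta\|_1\le2^p-1$. For $\mathsf{Lin}_1$, use $Q=|Q_1|$ instead.

To forecast, define
$$\hat y_k=\langle\widehat J_{t+k}\rangle,\qquad \hat h^j_k=\langle(\rho_{t+j}-1)\widehat J_{t+j+k}\rangle,\qquad \sum_{k\ge0}\hat\psi_kz^k=1/q_{\hat\theta}(z),$$
and set
$$\hat a_k=\begin{cases}\hat y_k+\sum_{j=0}^{k-1}\hat\psi_{k-1-j}\,\hat h^j_1,&0\le k<p,\\[2pt] \hat b\langle1\rangle+\sum_{l=1}^p\hat\theta_l\hat a_{k-l},&k\ge p.\end{cases}$$
The estimate $\widehat V_w$ is $L^{-1}\sum_{k<L}\hat a_k$, clipped to $[-1,1]$.

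**Theorem 1.** *On $\mathsf{Lin}_p$ and on $\mathsf{Aff}_p$, for all $n,L\ge1$, $C\ge2$ and all weights as in Section 3,*
$$\|\widehat V_w-\bar V_w\|_2\lesssim\min\Big\{1,\ L^d\sqrt{C^\kappa/n}\Big\}.$$

See Appendix B.2 for the proof.

### 5.2 Limits of Affine Forecasting

Neither exponent in Theorem 1 can be reduced.

**Theorem 2.** *For each $p$ there is an $L_p$ such that, for $\mathsf P\in\{\mathsf{Lin}_p,\mathsf{Aff}_p\}$ and all $L\ge L_p$, $n\ge1$, $C\ge2$,*
$$\mathcal R(\mathsf P)\gtrsim\min\Big\{1,\ L^d\sqrt{C^\kappa/n}\Big\}.$$
*The bound is witnessed by two regular instances. The same pair gives the same bound for estimating $V_{n+1}$.*

See Appendix B.3 for the proof. In the affine construction, one episode that follows $\pi$ displaces performance by a relative amount $L^{-p}$. A second lets the unknown coefficient act on this displacement, which contributes another factor $L^{-p}$. A third is needed to observe the result. The signal thus has relative size $L^{-2p}$ and is seen with frequency about $C^{-3}$.

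### 5.3 Beyond Affine Dynamics

If $f$ is not affine, the mean two episodes ahead depends on more than the mean one episode ahead. Condition (2) leaves that extra information unconstrained. Let
$$\Gamma=\frac1L\sum_{k=1}^L\min\Big\{1,\sqrt{C^k/n}\Big\}.$$

**Theorem 3.** *Let $f:[-1,1]\to(-1,1)$ be continuous and not affine. There are $c_f>0$, $L_f$ and a universal constant $c'$ such that, for all $L\ge L_f$, $n\ge1$, $C\ge2$,*
$$c_f\,\Gamma\ \le\ \mathcal R(\mathsf{Known}(f))\ \le\ \mathcal R(\mathsf{All})\ \le\ c'\,\Gamma .$$
*The lower bound is witnessed by two regular instances. The same pair gives the same bound for estimating $V_{n+1}$.*

See Appendix B.4 for the proof. The theorem covers, for example, the smooth contraction $f(x)=x/2+x^2/100$.

## 6 Conclusion

For time-averaged deployment values, an affine auto-regression of any fixed order reduces the cost of policy mismatch from $C^L$ to exactly $C^3$. Additional lags are paid for through the horizon, at the rate $L^{4p}$. A non-affine one-step map, as in Theorem 3, gives no worst-case improvement in rate even when it is known. Non-linear extensions of OPEN therefore need assumptions beyond higher-order stationarity and a model of the conditional mean.

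## References

- B. D. O. Anderson and J. B. Moore. *Optimal Control: Linear Quadratic Methods*. Prentice Hall, 1990.
- I. Bojinov and N. Shephard. Time series experiments and causal estimands: exact randomization tests and trading. *JASA*, 2019.
- Y. Chandak, G. Theocharous, S. Shankar, M. White, S. Mahadevan, and P. S. Thomas. Optimizing for the future in non-stationary MDPs. *ICML*, 2020.
- Y. Chandak, S. Shankar, N. D. Bastian, B. C. da Silva, E. Brunskill, and P. S. Thomas. Off-policy evaluation for action-dependent non-stationary environments. *NeurIPS*, 2022. arXiv:2301.10330.
- C. Dann, Y. Mansour, M. Mohri, A. Sekhari, and K. Sridharan. Agnostic reinforcement learning with low-rank MDPs and rich observations. *NeurIPS*, 2021. arXiv:2106.11519.
- Y. Hu and S. Wager. Off-policy evaluation in partially observed Markov decision processes under sequential ignorability. *Annals of Statistics*, 2023. arXiv:2110.12343.
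- P. Jajoo. Exponential hardness of off-policy evaluation under history-dependent logging. arXiv:2609.19135, 2026.
- Y. Luo et al. Revealing after overwriting: an exponential POMDP OPE lower bound under history-dependent logging. arXiv:2610.05063, 2026.
- K. Mahler. An application of Jensen's formula to polynomials. *Mathematika*, 1960.
- N. Thams, R. Søndergaard, S. Weichwald, and J. Peters. Identifying causal effects using instrumental time series: nuisance IV and correcting for the past. arXiv:2203.06056, 2022.
- P. S. Thomas, G. Theocharous, M. Ghavamzadeh, I. Durugkar, and E. Brunskill. Predictive off-policy policy evaluation for nonstationary decision problems, with applications to digital marketing. *AAAI*, 2017.

# Appendix

## A Frequently Asked Questions

### A.1 Is the root condition an extra assumption?

No. Factor $q_\theta=q_1q_2$, where both factors have constant term one and $q_2$ collects the zeros in $|z|<1$. The sequence $x_k=\mathbb E_\pi[J_{i+k}\mid\mathcal F_i]$ is bounded. Applying the lag polynomial $q_1$ to it gives a bounded solution of the recurrence with lag polynomial $q_2$ and constant term $b$. Every non-zero homogeneous solution of that recurrence is unbounded, so this solution is the constant $b/q_2(1)$. At $k=1$, this is (2) with polynomial $q_1$ and intercept $b/q_2(1)$.

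### A.2 What does Theorem 1 say about the next deployment?

Its proof does not depend on where the average starts. Applied to the last $W$ episodes with unit weights, it gives
$$\|\widehat V-V_{n+1}\|_2\le O\Big(L^d\sqrt{C^\kappa/W}\Big)+\Big\|V_{n+1}-\frac1W\sum_{t=n-W+1}^nV_t\Big\|_2 .$$
By Proposition 1, no estimator satisfies such a bound with the second term deleted.

### A.3 What are the limitations?

The constants are not uniform in $p$ or $f$. In particular, we do not determine the rate when $p$ is comparable to $L$, as it is in the experiments of Chandak et al. We also make no computational claim about minimizing $Q$ for large $p$.

## B Proofs for Theoretical Results

### B.1 Test Environments

All lower bounds use one-step episodes with an action $B_i\in\{0,1\}$ and no informative observation. The policy $\pi$ plays 1. The behavior policy plays 1 independently with probability $\alpha\ge1/C$, so Assumption 1 and (S2) hold. Action 1 gives a reward in $\{-1,1\}$ with mean $J_i$, and action 0 gives zero. Transitions depend on the hidden state and the action, but not on the reward.

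A policy that plays 1 with probability $s$ has performance $sJ_i$. Hence (S1) holds whenever $(J_i,\dots,J_{i-p+1})$ determines the hidden state. Moreover,
$$\operatorname{Cov}(\widehat J_i,\widehat J_{i+1})=\mathbb E[J_i\,f(J_i,\dots,J_{i-p+1})]-\mathbb E[J_i]\,\mathbb E[J_{i+1}],$$
and the right side is a polynomial in $\alpha$. Suppose that all initial lags equal $x$ and that always playing 0 keeps $J_i=x$. The polynomial then equals $x(f(x,\dots,x)-x)$ at $\alpha=0$. If this is non-zero, (S3) holds for all but countably many $\alpha$.

In B.3 and B.4 we choose $\alpha\in[1/C,(1+1/L)/C]$ outside the exceptional sets of the countably many environments considered. For $L\ge2$ this gives $\alpha\le3/4$, and $\alpha^k\le eC^{-k}$ for $k\le L$.

We use Le Cam's two-point method. Suppose two instances have data laws $P_0,P_1$ and targets $T_0,T_1$, which may depend on the data. Since $(x-T_0)^2+(x-T_1)^2\ge(T_0-T_1)^2/2$,
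$$\max_{j\in\{0,1\}}\mathbb E_j(\widehat V-T_j)^2\ \ge\ \frac14\int(T_0-T_1)^2\min(dP_0,dP_1).\tag{3}$$

**Proof of Proposition 1.** Take $\alpha=1/2$ and $\theta=1-1/(2L)$. The states are the performance values $0$, $\pm1/2$, and $x_i=\theta^i/4$ for $1\le i\le n$. Start at $x_1$.

For $i<n$, both actions move $x_i$ to $x_{i+1}$. At every other state, action 1 stays with probability $\theta$ and otherwise moves to 0. Thus $f(x)=\theta x$. Action 0 fixes $0$ and $\pm1/2$. It moves $x_n$ to $1/2$ in one instance and to $-1/2$ in the other.

The two data laws coincide. When $B_n=0$, the two values of $V_{n+1}$ differ by $L^{-1}\sum_{k<L}\theta^k\ge1/2$. By (3), the mean-squared error is at least $1/32$ in one instance. ∎

### B.2 Triple Counterfactual Reasoning

The following inequality is a standard consequence of Mahler's (1960) argument.

**Lemma 1.** *Let $\Delta,h$ be polynomials with $\deg\Delta<p$, and let $\|\Delta\|_1$ be the sum of the absolute coefficients of $\Delta$. Then*
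$$|h(0)|\,\|\Delta\|_1\le3^{p-1}\max_{|z|=1/2}|\Delta(z)h(z)|.$$

*Proof.* Let $\mathsf M(g)$ be the geometric mean of $|g|$ on $|z|=1/2$. It is multiplicative and at most the maximum of $|g|$ there. Jensen's formula gives $\mathsf M(h)\ge|h(0)|$ and
$$\mathsf M(z-\lambda)=\max(1/2,|\lambda|)\ge(1+|\lambda|)/3.$$
Factoring $\Delta$ therefore gives $\|\Delta\|_1\le3^{p-1}\mathsf M(\Delta)$. Multiply the two bounds. ∎

**Proof of Theorem 1.** If $N<n/2$, then $n\lesssim1$ and the claim is trivial. Otherwise let $(b,\theta)$ be the true parameters, $\delta=\hat\theta-\theta$, and $\sum_k\psi_kz^k=1/q_\theta(z)$. For $k>-p$ and $j\ge0$, define
$$a_k=\langle\mathbb E_\pi[J_{t+k}\mid\mathcal H_t]\rangle,\qquad y_k=\langle\mathbb E[J_{t+k}\mid\mathcal H_t]\rangle,\qquad g_j=\langle\mathbb E[(\rho_{t+j}-1)J_{t+j+1}\mid\mathcal H_t]\rangle .$$
By (1) and (2), for $k\ge1$,
$$a_k=b\langle1\rangle+\sum_l\theta_la_{k-l},\qquad y_k+g_{k-1}=b\langle1\rangle+\sum_l\theta_ly_{k-l}.$$
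Since $a_k=y_k$ for $k\le0$, subtraction gives
$$a_k=y_k+\sum_{j=0}^{k-1}\psi_{k-1-j}\,g_j.\tag{4}$$

*Step 1: sampling error.* Suppose $\xi_t$ is $\mathcal H_{t+m}$-measurable, $\mathbb E[\xi_t\mid\mathcal H_t]=0$ and $\mathbb E\xi_t^2\le v$. The terms $w_t\xi_t$ are orthogonal at distances of at least $m$, so
$$\|\langle\xi_t\rangle\|_2\le\sqrt{2mv/N}.\tag{5}$$

At the true parameters, the summands of $Q_k$ have conditional mean zero by (1) and (2). For $Q^j_k$, put $s=t+j$. The conditional mean of its summand given $\mathcal F_s$ is
$$\mathbb E\Big[(\rho_s-1)\Big(b+\sum_{k<l\le p}\theta_lJ_{s+k+1-l}\Big)\,\Big|\,\mathcal F_s\Big]=0,$$
because the second factor is $\mathcal F_s$-measurable. Each product involves ratios from at most three distinct episodes. Successive conditioning bounds the second moment of each summand by $O(C^3)$.

Define
$$\zeta=Q(b,\theta)+\sum_{k=0}^{2p-1}|\hat y_k-y_k|+\sum_{j=0}^{2p-2}\Big(|\hat h^j_1-g_j|+2^{-K}\sum_{k=K-p+1}^K|\hat h^j_k|\Big).$$
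Apply (5), with $m=O(k)$ for $Q^j_k$. Since $\sum_k2^{-k}\sqrt k<\infty$, $\|\hat h^j_k\|_2\le C$ and $2^{-K}\le1/n$, we obtain
$$\|\zeta\|_2\lesssim\sqrt{C^3/n}.\tag{6}$$
Also $Q(\hat b,\hat\theta)\le Q(b,\theta)\le\zeta$ and $\|\delta\|_1\lesssim1$.

*Step 2: the product bound.* Fix $j\le2p-2$, and put
$$\Delta(z)=\sum_{l=1}^p\delta_lz^{l-1},\qquad h(z)=\sum_{k=1}^K\hat h^j_kz^{k-1}.$$
For $k\le K$, the coefficient of $z^{k-1}$ in $\Delta h$ is $Q^j_k(\theta)-Q^j_k(\hat\theta)$. The remaining coefficients involve only $\hat h^j_k$ with $k>K-p$. Hence $\max_{|z|=1/2}|\Delta h|\lesssim\zeta$. Lemma 1 gives $\|\delta\|_1|\hat h^j_1|\lesssim\zeta$, and so
$$\|\delta\|_1\,|g_j|\lesssim\zeta\qquad(0\le j\le2p-2).\tag{7}$$

*Step 3: the first terms.* For $k<p$, the coefficient $\psi_k$ is a polynomial in $\theta$, so $|\hat\psi_k-\psi_k|\lesssim\|\delta\|_1$. Equations (4) and (7) give
$$|\hat a_k-a_k|\lesssim\zeta\qquad(0\le k<p).\tag{8}$$
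For $k\ge p$, let $r_k=(\hat b-b)\langle1\rangle+\sum_l\delta_la_{k-l}$. For $p\le k\le2p$,
$$r_k=Q_k(b,\theta)-Q_k(\hat b,\hat\theta)+\sum_l\delta_l(y_{k-l}-\hat y_{k-l})+\sum_l\delta_l(a_{k-l}-y_{k-l}).$$
Using (4) and (7) on the last sum gives
$$|r_k|\lesssim\zeta\qquad(p\le k\le2p).\tag{9}$$

*Step 4: extrapolation.* Let $R(z)=\sum_{k\ge p}r_kz^k$ and $\mathcal E(z)=\sum_{k\ge0}(\hat a_k-a_k)z^k$. Put $\iota=1$ for $\mathsf{Aff}_p$ and $\iota=0$ for $\mathsf{Lin}_p$.

For $k\ge2p$, the coefficient of $z^k$ in $q_\theta R$ is
$$\langle1\rangle\Big((\hat b-b)q_\theta(1)+b\sum_l\delta_l\Big).$$
This does not depend on $k$, and it vanishes when $\iota=0$. By (9), $(1-z)^\iota q_\theta R$ is a polynomial of degree at most $2p$ with coefficients $O(\zeta)$.

For $k\ge p$, the coefficient of $z^k$ in $q_{\hat\theta}\mathcal E$ is $r_k$. Its lower coefficients are $O(\zeta)$ by (8). Therefore $(1-z)^\iota q_\theta q_{\hat\theta}\,\mathcal E$ is also a polynomial of degree at most $2p$ with coefficients $O(\zeta)$.

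The reciprocal of $(1-z)^\iota q_\theta q_{\hat\theta}$ is a product of at most $2p+\iota=d+1$ series $(1-\lambda z)^{-1}$ with $|\lambda|\le1$. Its $k$th coefficient has modulus at most $\binom{k+d}{d}$. Thus
$$|\hat a_k-a_k|\lesssim(k+1)^d\zeta.$$
Finally, $L^{-1}\sum_{k<L}a_k=\langle V_t\rangle$, which differs from $\bar V_w$ by at most $2(n-N)/n\lesssim n^{-1/2}$. Clipping and (6) prove the theorem when $\kappa=3$.

For $\mathsf{Lin}_1$, take $\zeta=|Q_1(0,\theta)|+|\hat y_0-y_0|$. Only two ratios occur, so $\|\zeta\|_2\lesssim C/\sqrt n$. Here $a_0=y_0$, $|r_1|\lesssim\zeta$ and $q_\theta R=r_1z$. Step 4 applies without Step 2. ∎

### B.3 Limits of Affine Forecasting

**Proof of Theorem 2.** We first treat $\kappa=3$. Put $m=0$ for $\mathsf{Aff}_p$, and $m=1$ for $\mathsf{Lin}_p$ with $p\ge2$. Then $d=2p-m$. Set
$$\tau=t_0/L,\qquad \varepsilon=c_0\min\{1,L^d\sqrt{C^3/n}\},\qquad\text{so that}\qquad n\alpha^3\varepsilon^2\tau^{2d}\lesssim c_0^2.\tag{10}$$
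The constants below depend only on $p$. They are chosen in the order $\eta_0,t_0,R_0,\sigma,L_p,c_0$, and implicit constants do not depend on $c_0$ until the last step.

*Step 1: a common norm.* Let $e_0,\dots,e_{p-1}$ be the standard basis of $\mathbb R^p$, and write $\mathbf e=e_{p-1}$. Let $S$ be the shift matrix, with $(Sv)_j=v_{j+1}$ and $(Sv)_{p-1}=0$. The pair $(S,\mathbf e)$ is controllable. Hence the Riccati equation
$$S^\top P+PS-P\mathbf e\mathbf e^\top P+I=0$$
has a positive definite solution (Anderson and Moore, 1990). Put $\gamma=2P\mathbf e$ and $A(s)=S-s\,\mathbf e\gamma^\top$. The usual gain-margin calculation gives
$$A(s)^\top P+PA(s)=-I-(4s-1)P\mathbf e\mathbf e^\top P\preceq-I\qquad(s\ge1/4).\tag{11}$$
We use the norm $|v|=(v^\top Pv)^{1/2}$ and its operator norm. By (11), $A(1)$ is invertible, so $\gamma_0\ne0$.

Let $A_\eta=A(1)-\eta\,\mathbf e\,e_m^\top$ for $\eta\in\{0,\eta_0\}$. Fix $\eta_0>0$ small enough that $A_\eta^\top P+PA_\eta\preceq-I/2$. Then $|I+\tau A_\eta|\le1-c\tau$ for a constant $c>0$ and all small $\tau$.

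*Step 2: the environments.* The hidden state is the window $(J_i,\dots,J_{i-p+1})$. Initially all its entries equal $\varepsilon$. Let $D$ denote the forward difference. At scale $s>0$, give the window the coordinates
$$(v^s_i)_j=s^{-j}D^j(J-\varepsilon)_{i-p+1},\qquad0\le j<p.$$
Choosing $J_{i+1}$ is equivalent to choosing $U_i=D^pJ_{i-p+1}$, and
$$v^s_{i+1}=(I+sS)v^s_i+s^{1-p}U_i\,\mathbf e.$$
With $\sigma$ a small constant, define two rules:
$$\text{slow: }\ U_i=-\tau^p\big(\gamma^\top v^\tau_i+\varepsilon\gamma_0+\eta\,e_m^\top v^\tau_i\big),\qquad\qquad\text{fast: }\ U_i=-\sigma^p\gamma^\top v^\sigma_i.$$
Under the slow rule,
$$v^\tau_{i+1}=(I+\tau A_\eta)v^\tau_i-\tau\varepsilon\gamma_0\,\mathbf e.\tag{12}$$

Fix $R_0>0$ so that, for every $\tau\le1$, the condition $|v^\tau|\le R_0$ puts all entries of the window within $1/4$ of $\varepsilon$. For small $c_0$, the map (12) sends this ball into its interior.

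In environment $\eta$, action 1 applies the slow rule. Action 0 applies the fast rule if the result satisfies $|v^\tau|\le R_0/2$, and otherwise applies the slow rule. The ball is invariant, so $|J_i|\le1/2$ under every action sequence.

The slow rule is affine in the window. It satisfies the root condition because $I+\tau A_\eta$ is a contraction. Only coordinate 0 of $v^\tau_i$ involves $\varepsilon$, and $(v_i^\tau)_0+\varepsilon=J_{i-p+1}$. The intercept therefore vanishes when $m=1$. Both environments belong to the required class.

*Step 3: moment bounds.* Consider first the *free* process, in which action 0 always applies the fast rule. Write $u_i=v^\sigma_i$. Then $u_1=0$ and
$$u_{i+1}=(F+B_iW_\eta)u_i+B_i\varphi,$$
where $F=I+\sigma A(1)$ and, for fixed $\sigma$,
$$W_\eta=\sigma\,\mathbf e\gamma^\top+O(\tau),\qquad|W_{\eta_0}-W_0|\lesssim\tau^{p-m},\qquad|\varphi|\lesssim\varepsilon\tau^p.$$

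Let $r=4p$. Put $Z=A(1-B_i)$, so that $F+B_iW_\eta=I+\sigma Z+O(\tau)$. For $|u|=1$,
$$|(I+\sigma Z)u|^r=1+\tfrac{r\sigma}2\,u^\top(Z^\top P+PZ)u+O(\sigma^2).$$
We have $\mathbb EZ=A(1-\alpha)$, to which (11) applies. Choose $\sigma$ small and then $L_p$ large. There is then a constant $\lambda<1$ such that
$$\|(F+B_iW_\eta)u\|_r\le\lambda|u|\qquad\text{for all }u\text{ and all }\alpha\in[0,3/4].$$
In particular, $|F|\le\lambda$.

Now suppose $z_1=0$ and $z_{i+1}=\Phi_iz_i+B_is_i$, where $\Phi_i$ is $F$ or $F+B_iW_\eta$, and $s_i$ depends only on earlier actions. Independence and Minkowski's inequality give
$$\sup_i\|z_i\|_\nu\lesssim\alpha^{1/\nu}\sup_i\|s_i\|_\nu\qquad(\nu\in\{2,r\}).\tag{13}$$
Drive both free processes by the same actions. Apply (13) first to $u_i^\eta$, and then to their difference, for which $s_i=(W_{\eta_0}-W_0)u^{\eta_0}_i$. This gives
$$\|u_i^\eta\|_2\lesssim\alpha^{1/2}\varepsilon\tau^p,\qquad\|u^{\eta_0}_i-u^0_i\|_2\lesssim\alpha\,\varepsilon\tau^d.\tag{14}$$

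*Step 4: the free and actual processes usually agree.* Decompose $u_i=u_i'+u_i''+z_i$, where all three sequences start at zero and
$$u'_{i+1}=Fu'_i+B_i\varphi,\qquad u''_{i+1}=Fu''_i+B_iW_\eta u'_i,\qquad z_{i+1}=(F+B_iW_\eta)z_i+B_iW_\eta u''_i.$$
Since $|F|\le\lambda$, both $|u_i'|$ and $|u_i''|$ are $O(\varepsilon\tau^p)$ surely. Three applications of (13) give $\|z_i\|_r\lesssim\alpha^{3/r}\varepsilon\tau^p$.

We also have $|v^\tau_i|\lesssim\tau^{1-p}|u_i|$. For large $L_p$, Markov's inequality and a union bound show that the free process satisfies
$$\Pr\Big(\max_{i\le n+1}|v^\tau_i|>R_0/4\Big)\lesssim n\alpha^3(\varepsilon\tau)^{4p}\lesssim c_0^2,\tag{15}$$
where the last step uses (10). Outside this event, the free and actual processes coincide through time $n+1$.

*Step 5: the values are separated.* The actions determine the state, and $J_{t+k}-\varepsilon=(v^\tau_{t+k+p-1})_0$. Iterating (12) gives
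$$V_t=\varepsilon+\varepsilon s_\eta(L)+O(|v_t^\tau|),\qquad s_\eta(L)=-\frac{\gamma_0\tau}{L}\sum_{k=0}^{L-1}\ \sum_{l=0}^{k+p-2}e_0^\top(I+\tau A_\eta)^l\,\mathbf e.$$
As $L\to\infty$,
$$s_\eta(L)\to-\frac{\gamma_0}{t_0}\int_0^{t_0}\!\!\int_0^xe_0^\top\exp(yA_\eta)\,\mathbf e\,dy\,dx.$$
The integrand has Laplace transform $1/(s^p+\sum_j\gamma_js^j+\eta s^m)$, which differs between the two values of $\eta$. We may therefore fix $t_0>0$ for which the two limits differ. Then $|s_{\eta_0}(L)-s_0(L)|\gtrsim1$ for all large $L$.

For the free processes, (14) gives $\mathbb E|v^\tau_t|\lesssim\varepsilon\tau$. Hence, with probability at least $0.9$, both $n^{-1}\sum_{t\le n}|v_t^\tau|$ and $|v_{n+1}^\tau|$ are $O(\varepsilon\tau)$ for both values of $\eta$. Suppose this holds and the event in (15) fails for both values of $\eta$. For large $L_p$, the two values of $\bar V$ then differ by $\gtrsim\varepsilon$, and so do the two values of $V_{n+1}$.

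*Step 6: the data are close.* Given the actions, the rewards are independent and their means lie in $[-1/2,1/2]$. The conditional Kullback–Leibler divergence is therefore $O\big(\sum_iB_i(J_i^{\eta_0}-J_i^0)^2\big)$. For the free processes, (14) and (10) bound the expectation of this sum by $O(n\alpha^3\varepsilon^2\tau^{2d})=O(c_0^2)$.

Take $c_0$ small. There is then a set of action sequences, of probability at least $1/2$, on which:

- both processes satisfy $|v_i^\tau|\le R_0/4$ through time $n+1$;
- the targets differ by $\gtrsim\varepsilon$;
- the conditional divergence is at most $1/2$.

Pinsker's inequality and (3) give root-mean-squared error $\gtrsim\varepsilon$.

*The class $\mathsf{Lin}_1$.* Let $\varepsilon=c_0\min\{1,LC/\sqrt n\}$ and $J_1=\varepsilon$. Action 0 resets $J$ to $\varepsilon$. Action 1 multiplies $J$ by $\theta$, where $\theta=1-1/L$ in one environment and $\theta=1-2/L$ in the other.

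Let $\ell_i$ be the number of consecutive ones just before episode $i$. Then $J_i=\varepsilon\theta^{\ell_i}$ and $\mathbb E\ell_i^2\lesssim\alpha$. The expected conditional divergence is $O(n\alpha^2\varepsilon^2/L^2)=O(c_0^2)$. Also
$$V_t=\frac{\varepsilon}{L}\sum_{k<L}\theta^k+O(\varepsilon\ell_t/L).$$
The two values of $L^{-1}\sum_{k<L}\theta^k$ tend to $1-e^{-1}$ and $(1-e^{-2})/2$. The argument of Steps 5 and 6 now applies.

*Regularity.* Round each new performance randomly and without bias to a neighboring point of the grid $\xi\mathbb Z$, where $\varepsilon/\xi$ is a large integer. This leaves $f$ unchanged. For small $\xi$, the ball of Step 2 remains invariant and contains finitely many grid windows. For $\mathsf{Lin}_1$, the same holds for $[0,\varepsilon]$.

On the action sequences selected in Step 6, the state stays away from the threshold $R_0/2$. The first $n+1$ states therefore converge uniformly to the unrounded states as $\xi\to0$. So do the reward laws. So do the targets, since $V_t$ is the conditional mean of a fixed affine function of the window. The lower bound persists for small $\xi$.

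Finally, always playing 0 keeps $J_i=\varepsilon$, and $f(\varepsilon,\dots,\varepsilon)\ne\varepsilon$. By B.1, the instances are regular. ∎

### B.4 Beyond Affine Dynamics

**Proof of Theorem 3.**

*Upper bound.* For each $k\le L$, we estimate $n^{-1}\sum_{t\le n}\mathbb E_\pi[J_{t+k-1}\mid\mathcal H_t]$. If $C^k>n$, use zero. Otherwise use $n^{-1}\sum_{t\le n-k+1}Z_t$, where $Z_t=\rho_t\cdots\rho_{t+k-1}G_{t+k-1}$. We have $\mathbb E[Z_t\mid\mathcal H_t]=\mathbb E_\pi[J_{t+k-1}\mid\mathcal H_t]$ and
$$Z_t-\mathbb E[Z_t\mid\mathcal H_t]=\sum_{l=1}^k\big(\mathbb E[Z_t\mid\mathcal H_{t+l}]-\mathbb E[Z_t\mid\mathcal H_{t+l-1}]\big).$$
For fixed $l$, these increments are orthogonal in $t$. Their second moments are at most $C^l$, because $|\mathbb E[Z_t\mid\mathcal H_{t+l}]|\le\rho_t\cdots\rho_{t+l-1}$. The error is at most $k/n+\sum_{l\le k}\sqrt{C^l/n}$, which is bounded by a universal multiple of $\sqrt{C^k/n}$. Averaging over $k$ gives $\mathcal R(\mathsf{All})\le c'\Gamma$.

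We now prove the lower bound.

*Step 1: the environments.* Let $\ell$ be the affine function that agrees with $f$ at $\pm1$. Its slope $s$ satisfies $|s|<1$. Choose $x_0\in(-1,1)$ with $\omega=f(x_0)-\ell(x_0)\ne0$.

Let $\nu_{\mu,\lambda}$ put mass $\lambda$ at $x_0$ and mass $(1-\lambda\pm(\mu-\lambda x_0))/2$ at $\pm1$. It has mean $\mu$, and
$$\int f\,d\nu_{\mu,\lambda}=\ell(\mu)+\lambda\omega.\tag{16}$$
Put $\lambda_0=(1-\max|f|)/6$. All three masses are at least $\lambda_0$ when $\mu$ is in the range of $f$ and $\lambda\in[\lambda_0,2\lambda_0]$.

Fix an integer $m$ with $m_f\le m\le L-2$, where $m_f\ge1$ is a constant chosen below. Let $\varepsilon=c_0\min\{1,\sqrt{C^{m+2}/n}\}$ with $c_0\le\lambda_0$.

The state is $(J,c)$, where $c\in\{0,\dots,m\}$ is a counter. It starts at $(1,0)$, and action 0 returns it there. From $(x,c)$, action 1 sets $c'=\min(c+1,m)$ and draws
$$J'\sim\nu_{f(x),\ \lambda_0+\eta\mathbf 1\{c'=m\}},\qquad\eta\in\{0,\varepsilon\}.$$
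Both environments satisfy (2) with the given $f$.

*Step 2: the data are close.* Reveal $J_i$ to the estimator whenever $i<n$ and $B_i=B_{i+1}=1$. This can only increase the divergence. Given the actions, different runs of ones are independent.

Within a run, every performance except the last is revealed. Given the revealed values, the last reward has mean $f$ of the preceding performance, or mean 1 if the run has length one. Its law is thus the same in both environments, as are the conditional laws of the other rewards.

Only a revealed performance with counter $m$ contributes to the divergence, and it contributes $O(\varepsilon^2)$. Such a performance requires $m+2$ consecutive ones. The total divergence is $O(n\alpha^{m+2}\varepsilon^2)=O(c_0^2)$. Choose $c_0$ so that the total variation distance between the data laws is at most $0.4$.

*Step 3: the values are separated.* Deploy $\pi$ from $(x,c)$, and let $a_k$ be the mean performance $k$ episodes later. By (16),
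$$a_0=x,\qquad a_1=f(x),\qquad a_{k+1}=\ell(a_k)+\omega\big(\lambda_0+\eta\mathbf 1\{c+k\ge m\}\big)\quad(k\ge1).$$
Let $U^\eta(x,c)=L^{-1}\sum_{k<L}a_k$. The difference between the two values of $a_k$, divided by $\omega\varepsilon$, is a partial sum of $1+s+s^2+\cdots$. This sum is non-empty for $k>m$, and every non-empty partial sum is at least $1-|s|$. Hence
$$\frac{U^\varepsilon(x,c)-U^0(x,c)}{\omega}\ge(1-|s|)\,\varepsilon\,\frac{L-m-1}L.\tag{17}$$
The recurrence also shows that $U^\eta(x,c)$ varies by $O(1/L)$ as $x$ varies.

The counter is determined by the actions. Let $\mu_t^\eta$ be the conditional law of $J_t$ given $\mathcal H_t$. It depends only on the current run of ones, and it is the same in both environments if that run is shorter than $m$.

If the run has length $j\ge m$, the two joint laws of its rewards and $J_t$ differ by $O(\varepsilon(j-m+1))$ in $\ell_1$. The expected $\ell_1$ distance between conditional laws is at most twice the distance between the joint laws. Therefore
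$$\mathbb E_0\|\mu_t^\varepsilon-\mu_t^0\|_1\lesssim\varepsilon\sum_{j\ge m}\alpha^j(j-m+1)\lesssim\varepsilon(3/4)^m.\tag{18}$$

Since $V_t^\eta$ is the mean of $U^\eta$ under $\mu_t^\eta$, inequality (17) gives
$$\frac{V_t^\varepsilon-V_t^0}{\omega}\ge(1-|s|)\,\varepsilon\,\frac{L-m-1}{L}-O\Big(\frac{\|\mu_t^\varepsilon-\mu_t^0\|_1}L\Big).$$
Choose $m_f$ large. By (18) and Markov's inequality, with $P_0$-probability at least $0.9$, the two values of $\bar V$ differ by $\gtrsim\varepsilon(L-m-1)/L$. The same holds for $V_{n+1}$. Writing $k=m+2$, inequality (3) gives root-mean-squared error
$$\gtrsim\frac{L-k+1}L\min\Big\{1,\sqrt{C^k/n}\Big\}\qquad\text{for every }k\text{ with }m_f+2\le k\le L.\tag{19}$$

*Step 4: choosing $k$.* Let $k_*=\min\{L,\max\{1,\lceil\log_Cn\rceil\}\}$. The terms of $\Gamma$ before $k_*$ grow geometrically, and the terms from $k_*$ onward are equal. So $\Gamma$ is at most a constant times the expression in (19) at $k_*$. Take $k=\max\{k_*,m_f+2\}$. For $L\ge L_f=2(m_f+2)$, this reduces that expression by a factor of at most two.

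*Step 5: regularity.* At counter value $c$, replace the support $\{-1,x_0,1\}$ by $\{-1+\xi c,\ x_0+\xi c,\ 1-\xi c\}$. Keep the mass at the middle point, and choose the other two masses so that the mean is still $f$ of the current performance.

For small $\xi>0$, the performance determines the counter, and (2) holds exactly. Let $\xi\to0$ along a sequence. By continuity of $f$, the data laws converge, and so do the targets on every history of positive probability. The lower bound from (3) therefore persists for small $\xi$.

Always playing 0 keeps $J_i=1$, and $f(1)\ne1$. By B.1, the instances are regular. ∎
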